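\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\RD}{\mathsf{RD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\eps}{\varepsilon}

\title{Approximating the Best Randomized Strategyproof Mechanism for Learning-Augmented Facility Location in $\ell_p(\mathbb{R}^d)$, $1<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

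\begin{document}
\maketitle

\begin{abstract}
We consider placing one facility in $\R^d$ to minimize the total $\ell_p$ distance of strategic agents, where $1<p<\infty$ and the mechanism may consult a prediction of an optimal location.
We determine, to any prescribed precision, the guarantees achievable by randomized mechanisms that are strategyproof in expectation.
For every dimension $d$, target consistency $\alpha$, target robustness $\beta$, and $\eps>0$, we give two finite linear programs.
If either is infeasible, no such mechanism meets the target.
If both are feasible, their solutions define a mechanism that is exactly strategyproof in expectation on all of $\R^d$, and is $(\alpha+\eps)$-consistent and $(\beta+\eps)$-robust for any number of agents.
It reads a random sample of reports whose size depends on neither the population nor the dimension.
In particular, for rational $p$, the optimal randomized approximation ratio without predictions is computable.
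The main tool converts any mechanism with sufficiently small incentive violations on a bounded domain into an exactly strategyproof one, by replacing small payments with lotteries over locations.

For $p=2$, we further show that solving the programs in one sufficiently large dimension suffices for all higher dimensions.
The optimal Euclidean ratio therefore has a computable limit as $d\to\infty$.
The programs are very large, and we do not obtain closed forms or numerical values for the optimal ratios.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The basic question of approximate mechanism design without money is how much efficiency a planner must give up to make truthful reporting a dominant strategy \cite{PT13}.
Its standard example is facility location.
Agents report points, the planner opens a facility, and each agent pays her distance to it.
On a line, the median is strategyproof and minimizes the total distance, so nothing is lost \cite{Moulin80}.
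In higher dimensions the loss is much less well understood.

\paragraph{Median Mechanisms.}
The coordinate-wise median is strategyproof under every $\ell_p$ distance.
Gravin and Jia \cite{GJ25} found its approximation ratio in high dimensions, which is $1$ for $p=1$, about $1.55$ for $p=2$, and tends to $3$ as $p\to\infty$.
For Euclidean distance, Goel and Hann-Caruthers \cite{GH23} proved it optimal among deterministic anonymous strategyproof mechanisms in the plane, for odd populations.
Jia \cite{Jia26} extended this to all dimensions, and removed anonymity in the limit of large populations.

\paragraph{Learning-Augmented Mechanisms.}
Agrawal et al.\ \cite{ABGOT22} gave the mechanism a prediction of an optimal location.
They measured its ratio when the prediction is right (\emph{consistency}) and when it is arbitrary (\emph{robustness}).
Their mechanism CMP places virtual agents at the prediction before taking the coordinate-wise median.
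In the Euclidean plane, its trade-off is optimal among deterministic anonymous strategyproof mechanisms.
Chan, Lin, and Wang \cite{CLW26}, whose work is our starting point, determined the trade-off of CMP for every $p$, exactly in the plane and asymptotically in high dimensions.

\paragraph{Randomized Mechanisms.}
These bounds do not describe the limits of strategyproofness, because randomization improves on them.
Returning a uniformly random report has ratio at most $2$ \cite{AFPT09}, which beats the median when $p$ and $d$ are large.
Barak \cite{Barak26} showed that rotating the axes at random lowers the ratio in the Euclidean plane from $\sqrt2$ to $4/\pi$ and also improves the trade-off of CMP.
He proved lower bounds for mechanisms that always return a reported point, and asked for the best randomized ratio in the plane.
To our knowledge, no randomized mechanism has been shown to be optimal, or arbitrarily close to optimal, for any $d\ge2$ and $1<p<\infty$.
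This leads to our question:

\begin{quote}
\emph{Which pairs of consistency and robustness can any randomized strategyproof mechanism achieve in $\ell_p(\R^d)$, and how can a mechanism achieving them be constructed?}
\end{quote}

\subsection{Our Contributions}\label{subsec:contributions}

We answer this question algorithmically, up to an arbitrarily small additive error.
Throughout, $1<p<\infty$, and strategyproofness means strategyproofness in expectation.
A pair $(\alpha,\beta)$ is \emph{achievable} if some strategyproof mechanism is $\alpha$-consistent and $\beta$-robust for every number of agents.

\paragraph{The Optimal Trade-off in Fixed Dimension.}
Given $p,d,\alpha,\beta$, and $\eps$, we write down two finite linear programs (Theorem~\ref{thm:main}).
They are feasible whenever $(\alpha,\beta)$ is achievable, and any solutions yield a strategyproof mechanism that achieves $(\alpha+\eps,\beta+\eps)$.
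This has three consequences.
\begin{itemize}
\item For rational $p$, the optimal ratio without predictions can be computed to any precision. So can the optimal consistency at any larger rational robustness. The optimal ratio is also continuous in $p\in(1,\infty)$.
\item Every achievable pair is matched within $\eps$ by a mechanism that reads a constant number of random reports. The constant depends only on $p$, $\beta$, and $\eps$.
\item Every pair outside the closure of the achievable region is ruled out by linear inequalities on finitely many profiles.
\end{itemize}
The result is similar in kind to the theorem of Raghavendra and Steurer \cite{RS09} that the Grothendieck constant is computable.
It gives matching upper and lower bounds without a formula for their common value, and our programs are far too large to solve in practice.

\paragraph{From Approximate to Exact Strategyproofness.}
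Restricting a mechanism to a grid is easy.
The difficulty lies in extending a grid solution to $\R^d$, since an agent near the boundary of a grid cell may profit from an arbitrarily short lie.
Mixing in a random report does not deter her, because the resulting penalty is proportional to the length of the lie.

Theorem~\ref{thm:exact} removes this obstacle for any fixed number of agents in a bounded domain, with no reference to the objective.
We add noise to the reports and compute small payments that would repair the incentives.
We then charge each payment by splitting a little probability mass at the payer's location into two nearby points.
Her cost rises to first order, while the smoothness of the norm leaves distant agents almost unaffected.
Nearby agents cannot be charged separately, so we first merge them at a random scale.

\paragraph{High Euclidean Dimensions.}
For $p=2$, solutions of the programs in one dimension $d\ge d_0$ give mechanisms in every dimension $d'\ge d_0$, where $d_0$ depends only on $\eps$ and a bound on the robustness (Theorem~\ref{thm:euclid}).
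Hence the optimal Euclidean ratio converges as $d\to\infty$, and its limit is computable.

\subsection{Additional Related Work}\label{subsec:related}

\paragraph{Automated Mechanism Design.}
Conitzer and Sandholm \cite{CS02} formulated randomized mechanism design on finite domains as linear programming.
Meir \cite{Meir19} used such programs to obtain lower bounds for three agents on a circle.
Golowich, Narasimhan, and Parkes \cite{GNP18} learned mechanisms on a line from a distribution of profiles.
Rogowski and Dziubi\'nski \cite{RD26} developed a framework for searching for and verifying randomized mechanisms on continuous metric graphs.
Our contribution to this approach is a proof that, in $\ell_p(\R^d)$, finite programs lose arbitrarily little against all mechanisms, for an unbounded domain and an unbounded population.

\paragraph{Repairing Incentives and Sampling Agents.}
With payments, approximate Bayesian incentive compatibility can be made exact \cite{DW12,DHKN17}.
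Nissim, Smorodinsky, and Tennenholtz \cite{NST12} mix an approximately truthful mechanism with a strictly truthful one that restricts the agents' later choices.
Feldman and Wilf \cite{FW13} use a random dictator to offset manipulation of the average.
Lemma~\ref{lem:rd} is an instance of their mixing idea.
We also borrow virtual agents from \cite{ABGOT22} and the use of a random radius from metric partitioning \cite{CKR01}.
Mechanisms that consult a constant number of agents were studied by Fain et al.\ \cite{FGMP19}.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Settings}

Fix $1<p<\infty$ and $d\ge1$, and let $q=p/(p-1)$.
We write $\|\cdot\|$ for the $\ell_p$ norm, $B(z,R)$ for a closed ball, $B_R=B(0,R)$, and $e_1$ for the first unit vector.
For a profile $\x=(x_1,\ldots,x_n)\in(\R^d)^n$, we use the average cost
\begin{align*}
 \SC(\x,y)=\frac1n\sum_{i=1}^n\|x_i-y\|,\qquad \OPT(\x)=\min_{y\in\R^d}\SC(\x,y).
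\end{align*}
Averaging the triangle inequality over the agents gives
\begin{align}
 \|y-y'\|\le\SC(\x,y)+\SC(\x,y').\label{eq:triangle}
\end{align}

A mechanism maps each profile and prediction $\widehat f\in\R^d$ to a random location with finite mean.
The prediction is fixed independently of the reports.
We always take $\widehat f=0$, since a mechanism for this prediction extends to all others by translation.
Write
\begin{align*}
 u_M(\x,t)=\E\|t-M(\x)\|,\qquad \SC(\x,M)=\E\,\SC(\x,M(\x)).
\end{align*}
A \emph{$k$-agent mechanism on $S$} is defined only on profiles in $S^k$, although it may return any point of $\R^d$.
All mechanisms that we construct are measurable in the reports.
We do not require this of the mechanisms they are compared with.

A \emph{deviation} consists of a true profile $\x$, an agent $i$, and a profile $\x'$ that differs from $\x$ only in her report.
For a deviation we always write
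\begin{align*}
 t=x_i,\qquad s=x_i',\qquad v=\|t-s\|.
\end{align*}
Its \emph{gain} is $u_M(\x,t)-u_M(\x',t)$.
A mechanism is \emph{strategyproof} if every gain is at most $0$.
It is \emph{$\eta$-truthful} if every gain is at most $\eta$, and it has \emph{gain rate} $\lambda$ if every gain is at most $\lambda v$.

A mechanism is \emph{$\beta$-robust} if $\SC(\x,M)\le\beta\OPT(\x)$ for all $n$ and $\x$.
It is \emph{$\alpha$-consistent} if $\SC(\x,M)\le\alpha\OPT(\x)$ whenever the prediction is optimal for $\x$.
We consider pairs $1\le\alpha\le\beta\le\bar\beta$, where $\bar\beta$ is an arbitrary fixed bound on which our parameters may depend.
Define
\begin{align*}
 \rho_{p,d}=\inf\{\beta:(\beta,\beta)\text{ is achievable}\},\qquad
 \alpha^*_{p,d}(\beta)=\inf\{\alpha:(\alpha,\beta)\text{ is achievable}\}.
\end{align*}
Thus $\rho_{p,d}$ is the optimal approximation ratio without predictions.

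\subsection{Basic Facts}

The \emph{random dictator} $\RD$ returns a uniformly random report.
The triangle inequality gives $\SC(\x,\RD)\le2\OPT(\x)$.

\begin{lemma}\label{lem:rd}
Let $\delta\in[0,1]$, and let $M$ be a $k$-agent mechanism with gain rate $\delta/k$.
Running $\RD$ with probability $\delta$ and $M$ otherwise is strategyproof.
\end{lemma}

\begin{proof}
Under $\RD$, every deviation has gain exactly $-v/k$.
\end{proof}

The next lemma is an approximate form of the standard argument for co-located agents \cite{LSWZ10}.

\begin{lemma}\label{lem:hybrid}
Let $M$ be an $\eta$-truthful $k$-agent mechanism on $S$, and let $\ba,\bb\in S^k$ agree outside a set $N$ of agents.
For every $z\in\R^d$,
\begin{align*}
 u_M(\ba,z)-u_M(\bb,z)\le\sum_{j\in N}\bigl(2\|a_j-z\|+\eta\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Replace $a_j$ by $b_j$ for one $j\in N$ at a time.
Each step lowers the expected distance from $a_j$ by at most $\eta$.
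Since $u_M$ is $1$-Lipschitz in its second argument, the step lowers the expected distance from $z$ by at most $\eta+2\|a_j-z\|$.
\end{proof}

We use the smoothness of the norm through the notation
\begin{align*}
 D_a(w)=\|a+w\|-\|a\|,\qquad \omega(\kappa)=8p\,\kappa^{\min\{1,p-1\}}.
\end{align*}

\begin{lemma}\label{lem:smooth}
If $\|b-a\|\le\kappa\|a\|$, then $|D_a(w)-D_b(w)|\le\omega(\kappa)\|w\|$ for every $w$.
\end{lemma}

\begin{proof}
The claim is trivial if $a=0$, and also if $\kappa>1/4$, when $\omega(\kappa)\ge2$.
So assume $\|a\|=1$ and $\kappa\le1/4$.
If $\|w\|\ge1/2$, the difference is at most $2\kappa\le4\kappa\|w\|$.

Now let $\|w\|<1/2$.
The gradient $J(z)$ of the norm at $z\ne0$ has coordinates $\operatorname{sgn}(z_j)|z_j|^{p-1}/\|z\|^{p-1}$.
For unit vectors $z,z'$ it satisfies
\begin{align*}
 \|J(z)-J(z')\|_q\le2p\|z-z'\|^{\min\{1,p-1\}}.
\end{align*}
Indeed, for $p\le2$ the $j$-th coordinates differ by at most $2|z_j-z_j'|^{p-1}$.
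For $p>2$ they differ by at most $(p-1)|z_j-z_j'|\max\{|z_j|,|z_j'|\}^{p-2}$, and H\"older's inequality applies.
For $\tau\in[0,1]$, the vectors $a+\tau w$ and $b+\tau w$ are nonzero and their normalizations are within $4\kappa$ of each other.
Integrating $\langle J(a+\tau w)-J(b+\tau w),w\rangle$ over $\tau$ completes the proof.
\end{proof}

The \emph{margin} of a profile measures how firmly the prediction is optimal:
\begin{align}
 \mar(\x)=\inf_{w\ne0}\frac{\sum_iD_{x_i}(w)}{\|w\|}
 =|\{i:x_i=0\}|-\Bigl\|\sum_{i:x_i\ne0}J(x_i)\Bigr\|_q.\label{eq:margin}
\end{align}
The second equality holds because, by convexity, the infimum along each ray is approached as $w\to0$.
The origin is optimal exactly when $\mar(\x)\ge0$.
The margin is invariant under scaling, and moving a report to the origin cannot decrease it.
By Lemma~\ref{lem:smooth}, moving $x_i$ by at most $\kappa\|x_i\|$ decreases it by at most $\omega(\kappa)$.

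Finally, the uniform distributions on two balls satisfy
\begin{align}
 d_{\mathrm{TV}}\bigl(\operatorname{Unif}B(a,\sigma),\operatorname{Unif}B(b,\sigma)\bigr)\le\frac{d\|a-b\|}{\sigma}.\label{eq:tv}
\end{align}
This follows by comparing volumes, since for $\|a-b\|\le\sigma$ their intersection contains a ball of radius $\sigma-\|a-b\|/2$.
If a function takes values in an interval of length $\ell$, its means under two distributions differ by at most $\ell$ times their total variation distance.

\subsection{The Linear Program}

For $\eta\in(0,1/8]$, put $H=2d(\bar\beta+1)$ and $R_\eta=40H^2/\eta$.
Let $\mathcal X$ and $\mathcal Y$ be the sets of points of the grid $(\eta^2/d)\mathbb Z^d$ in $[-2,2]^d$ and $[-R_\eta,R_\eta]^d$, respectively.
Rounding every coordinate toward zero onto this grid moves a point by at most $\eta^2$.

\begin{definition}\label{def:lp}
The program $\LP_k(\alpha,\beta,\eta)$ asks for a probability distribution $\mu_\x$ on $\mathcal Y$ for each $\x\in\mathcal X^k$, subject to
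\begin{align}
 \sum_y\bigl(\mu_\x(y)-\mu_{\x'}(y)\bigr)\|x_i-y\|&\le\eta
 &&\text{for every deviation within }\mathcal X^k,\label{eq:lp-t}\\
 \sum_y\mu_\x(y)\SC(\x,y)&\le\beta\OPT(\x)+\eta
 &&\text{for every }\x\in\mathcal X^k,\label{eq:lp-r}\\
 \sum_y\mu_\x(y)\SC(\x,y)&\le\alpha\SC(\x,0)+\eta
 &&\text{for every }\x\in\mathcal X^k\text{ with }\mar(\x)\ge\tfrac14.\label{eq:lp-c}
\end{align}
We call the additive term $\eta$ in these constraints the \emph{slack}.
\end{definition}

\section{From Approximate to Exact Strategyproofness}\label{sec:exact}

This section shows that small incentive violations can be removed without money.

\begin{theorem}\label{thm:exact}
Fix $1<p<\infty$, integers $d,k\ge1$, and $\zeta\in(0,1)$.
There is an explicit $\eta>0$ such that every measurable $\eta$-truthful $k$-agent mechanism $M$ on $B_2$ yields a strategyproof $k$-agent mechanism $M^*$ on $B_1$ of the following form.
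On a profile $\x$, with probability at most $\zeta$, it returns a point of $B_2$.
Otherwise it draws a random profile $\hx$ and returns a point within distance $\zeta$ of $M(\hx)$, where
\begin{enumerate}
\item[(a)] $\|\widehat x_i-x_i\|\le\zeta$ for every $i$; and
\item[(b)] with probability at least $1-\zeta$, every $i$ satisfies $\widehat x_i=0$ or $\|\widehat x_i-x_i\|\le\zeta\|x_i\|$.
\end{enumerate}
\end{theorem}

We construct a mechanism $M_r$ for each scale $r$, and show that a random choice of $r$ gives a small gain rate.
Lemma~\ref{lem:rd} then applies.

\subsection{Construction}

Choose $\gamma$, $\theta>0$, and $\Lambda$ in this order so that
\begin{align}
 \gamma=\frac{\zeta}{7k},\qquad \omega(\theta)\le\frac{\gamma}{4kd},\qquad \Lambda=\frac{24k^3\ln(1/\theta)}{\gamma}.\label{eq:parameters}
\end{align}
In particular, $\theta\le\gamma/(32kd)$.
The scale $r$ will have density $1/(\Lambda r)$ on $[r_{\min},\zeta/2]$, where $r_{\min}=e^{-\Lambda}\zeta/2$.
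Set $\eta=\theta^5r_{\min}/k$.
For a given $r$ we use the four lengths
\begin{align*}
 h=\theta r,\qquad \ell=\theta^2r,\qquad \sigma=\theta^3r,\qquad \tau=\theta^4r,
\end{align*}
so that $k\eta\le\theta\tau$.
Lemma~\ref{lem:hybrid} shows that $u_M$ is bounded on $B_2^k\times B_2$, so all expectations below are finite.
The mechanism $M_r$ has four steps.

\paragraph{Merging.}
Put $x_0=0$, call the index $0$ a \emph{representative}, and set $\pi(0)=0$.
Process $j=1,\ldots,k$ in order.
If some earlier representative lies within distance $r$ of $x_j$, let $\pi(j)$ be the least such index.
Otherwise $j$ becomes a representative and $\pi(j)=j$.
Let $I$ be the set of representatives other than $0$.
Distinct representatives are more than $r$ apart.

\paragraph{Adding Noise.}
Let $Z_0=0$, and let $Z_1,\ldots,Z_k$ be independent and uniform in $B_1$.
Put $\widehat x_j=x_{\pi(j)}+\sigma Z_{\pi(j)}$ and draw $Y$ from $M(\hx)$.

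\paragraph{Snapping.}
If $\|Y-x_j\|\le\ell$ for some $j\in I$, which is then unique, put $\widetilde Y=x_j$.
Otherwise put $\widetilde Y=Y$.
For $i\in I$, define the target cost and the payment
\begin{align*}
 C_i=\E\|\widehat x_i-Y\|,\qquad P_i=C_i-\E\|x_i-\widetilde Y\|.
\end{align*}
Then $|P_i|\le\sigma+\ell\le2\theta h$.

\paragraph{Charging.}
Given numbers $a_j\in[0,1]$ for $j\in I$, define a random point $W$ as follows.
Pick $j\in\{1,\ldots,k\}$ uniformly.
If $j\in I$, then with probability $a_j$ let $W=x_j\pm he_1$ with a uniform sign.
In all other cases let $W=x_j$.
The mechanism $M_r$ returns $W$ with probability $\gamma$ and $\widetilde Y$ otherwise.
The next lemma chooses the numbers $a_j$.

\begin{lemma}\label{lem:charge}
There are numbers $a_j\in[0,1]$, determined by $r$, $\pi$, and the reports of the representatives, such that every $i\in I$ satisfies
\begin{align}
 u_{M_r}(\x,x_i)=(1-\gamma)C_i+\frac{\gamma}{k}\Bigl(\frac h2+\sum_{j=1}^k\|x_i-x_j\|\Bigr).\label{eq:charged}
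\end{align}
\end{lemma}

\begin{proof}
For distinct $i,j\in I$, put $z=x_i-x_j$ and
\begin{align*}
 E_{ij}=\frac{\|z+he_1\|+\|z-he_1\|-2\|z\|}{2h}=\frac{D_z(he_1)-D_{z-he_1}(he_1)}{2h}.
\end{align*}
Since $h\le\theta\|z\|$, convexity and Lemma~\ref{lem:smooth} give $0\le E_{ij}\le\omega(\theta)\le1/(4k)$.
For $i\in I$,
\begin{align*}
 \E\|x_i-W\|=\frac1k\sum_{j=1}^k\|x_i-x_j\|+\frac hk\Bigl(a_i+\sum_{j\in I\setminus\{i\}}E_{ij}a_j\Bigr).
\end{align*}
Thus \eqref{eq:charged} is equivalent to the system
\begin{align*}
 a_i=\frac12+\frac{(1-\gamma)k}{\gamma h}P_i-\sum_{j\in I\setminus\{i\}}E_{ij}a_j\qquad(i\in I).
\end{align*}
The payment term has absolute value at most $2k\theta/\gamma\le1/4$, and the row sums of $(E_{ij})$ are at most $1/4$.
The right-hand side is therefore a contraction of $[0,1]^I$ into itself in the maximum norm.
We take its unique fixed point.
\end{proof}

\subsection{Incentives}

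Fix a deviation within $B_1^k$ with $v>0$.
Let $\pi$ and $\pi'$ be the merging maps of $\x$ and $\x'$ at scale $r$.

\begin{lemma}\label{lem:same}
If $\pi=\pi'$, the gain under $M_r$ is at most $3\gamma v$.
\end{lemma}

\begin{proof}
If $i\notin I$, neither the law of $\widetilde Y$ nor the numbers $a_j$ change, and the gain is $-\gamma v/k$.
So let $i\in I$.

For $z\in B_2$, let $Y^z$ be the output of $M$ when the agents in $\pi^{-1}(i)$ report $z$ and every other agent $j$ reports $\widehat x_j$.
These other reports depend on neither $x_i$ nor $Z_i$.
Put $\varphi(z)=\E\|z-Y^z\|$.
Lemma~\ref{lem:hybrid} gives
\begin{align}
 \varphi(z')\le\E\|z'-Y^z\|+k\eta\qquad(z,z'\in B_2).\label{eq:group}
\end{align}
For $z\in B_{3/2}$, let $C(z)=\E\,\varphi(z+\sigma Z_i)$.
The target cost $C_i$ equals $C(t)$ on $\x$ and $C(s)$ on $\x'$.
From now on, $Y$ and $\widetilde Y$ refer to the run on $\x'$.
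Put $\psi(w)=\E\,D_{s-\widetilde Y}(w)$.
We claim that
\begin{align}
 C(t)-C(s)\le\psi(t-s)+\gamma v.\label{eq:envelope}
\end{align}

First consider any $w$ with $s+w\in B_{3/2}$, and write $a=s-\widetilde Y$ and $b=s+\sigma Z_i-Y$.
Applying \eqref{eq:group} with $z=s+\sigma Z_i$ and $z'=z+w$ gives $C(s+w)-C(s)\le\E\,D_b(w)+k\eta$.
There are three cases for $Y$.
\begin{itemize}
\item If $Y$ is snapped to $s$, then $a=0$ and $D_b(w)\le\|w\|=D_a(w)$.
\item If $Y$ is not snapped, then $\|a\|>\ell$ and $\|b-a\|\le\sigma\le\theta\|a\|$.
\item If $Y$ is snapped to another representative, then $\|a\|>r$ and $\|b-a\|\le\sigma+\ell\le\theta\|a\|$.
\end{itemize}
Using Lemma~\ref{lem:smooth} in the last two cases, we obtain
\begin{align}
 C(s+w)-C(s)\le\psi(w)+\omega(\theta)\|w\|+\theta\tau.\label{eq:long-step}
\end{align}
If $v\ge\tau$, taking $w=t-s$ proves \eqref{eq:envelope}.

Suppose that $v<\tau$.
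We repeat the step $w=t-s$ until it is long enough for \eqref{eq:long-step} to be useful.
Let $m=\lceil\tau/v\rceil$, so that $(m-1)v<\tau\le mv\le2\tau$, and define
\begin{align*}
 \Delta_l=C(s+(l+1)w)-C(s+lw)\qquad(0\le l<m).
\end{align*}
The function $\varphi_0(z)=\inf_{z'\in B_2}\bigl(\varphi(z')+\|z-z'\|\bigr)$ is $1$-Lipschitz, and \eqref{eq:group} gives $0\le\varphi-\varphi_0\le k\eta$.
By \eqref{eq:tv}, the contribution of $\varphi-\varphi_0$ to $\Delta_l$ has absolute value at most $k\eta\,dv/\sigma\le d\theta v$.
The contribution of $\varphi_0$ is the mean of $\varphi_0(z+w)-\varphi_0(z)\in[-v,v]$ over $z\in B(s+lw,\sigma)$.
By \eqref{eq:tv}, this mean differs from its value at $l=0$ by at most $2v\,d\tau/\sigma=2d\theta v$.
Hence $\Delta_l\ge\Delta_0-4d\theta v$, and
\begin{align*}
 C(s+mw)-C(s)\ge m\bigl(C(t)-C(s)-4d\theta v\bigr).
\end{align*}
On the other hand, either $a=0$ or $\|a\|>\ell$.
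In the first case $D_a(mw)=mD_a(w)$.
In the second, $\|lw\|\le\theta\|a\|$ for $l<m$, so Lemma~\ref{lem:smooth} gives
\begin{align*}
 D_a(mw)=\sum_{l<m}D_{a+lw}(w)\le m\bigl(D_a(w)+\omega(\theta)v\bigr).
\end{align*}
Thus $\psi(mw)\le m(\psi(w)+\omega(\theta)v)$.
Apply \eqref{eq:long-step} to $mw$, use $\tau\le mv$, and divide by $m$.
This yields
\begin{align*}
 C(t)-C(s)\le\psi(w)+\bigl(2\omega(\theta)+5d\theta\bigr)v,
\end{align*}
which proves \eqref{eq:envelope} by \eqref{eq:parameters}.

Finally, Lemma~\ref{lem:charge} and the definition of $\psi$ give, respectively,
\begin{align*}
 u_{M_r}(\x,t)-u_{M_r}(\x',s)&\le(1-\gamma)\bigl(C(t)-C(s)\bigr)+\gamma v,\\
 u_{M_r}(\x',t)-u_{M_r}(\x',s)&\ge(1-\gamma)\psi(t-s)-\gamma v.
\end{align*}
Subtracting the second inequality from the first and using \eqref{eq:envelope} bounds the gain by $3\gamma v$.
\end{proof}

A lie can also change the merging map, for instance by making the liar the representative of other agents.
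Call $r$ \emph{clean} if no distance between two of the points $0,x_1,\ldots,x_k,s$ lies in $(\theta^4r,r]$.

\begin{lemma}\label{lem:different}
The gain under $M_r$ is always at most $7k^2r+2kv$.
If $r$ is clean, it is at most $7k^2r+\gamma v$.
\end{lemma}

\begin{proof}
Snapping and splitting move the output by at most $r$, and without splitting, $W$ is the strategyproof mechanism $\RD$.
Hence the gain is at most
\begin{align}
 2r+(1-\gamma)\,\E\bigl[u_M(\hx,t)-u_M(\hx',t)\bigr]\label{eq:coupled}
\end{align}
under any coupling of the two perturbed profiles.

Join two indices in $\{0,\ldots,k\}$ if their points are within distance $r$ in $\x$ or in $\x'$.
Let $N$ be the connected component of $i$.
Merging treats each component separately, so using the same noise makes $\hx$ and $\hx'$ agree outside $N$.
Following a simple path from $i$ shows that $\|x_j-t\|\le kr+v$ for $j\in N$.
Hence $\|\widehat x_j-t\|\le(k+1)r+v$ for these agents.
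Whenever the perturbed profiles agree outside $N$, Lemma~\ref{lem:hybrid} and $\eta\le r$ give
\begin{align}
 u_M(\hx,t)-u_M(\hx',t)\le(2k^2+3k)r+2kv.\label{eq:component}
\end{align}
Together with \eqref{eq:coupled}, this proves the first bound.

Now let $r$ be clean.
Being within distance $r$ is then an equivalence relation on the $k+2$ points, and its classes have diameter at most $\tau$.
In either profile, the agents in the class of the origin are sent to $0$.
The agents in any other class are sent to one common point, which is uniform in a ball of radius $\sigma$ around a member of the class.
These points are independent across classes.

Only the classes of $t$ and $s$ are affected by the deviation, and their agents belong to $N$.
Use identical points for all other classes.
By \eqref{eq:tv}, the two points of an affected class that is occupied in both profiles can be coupled to agree except with probability $d\tau/\sigma=d\theta$.
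So with probability at least $1-2d\theta$, the perturbed profiles differ only in agent $i$.
In that event, $\|\widehat x_i-t\|\le2r$, and Lemma~\ref{lem:hybrid} bounds the difference in \eqref{eq:coupled} by $5r$.
Otherwise \eqref{eq:component} applies.
The gain is therefore at most $7k^2r+4kd\theta v\le7k^2r+\gamma v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Draw $r$ with density $1/(\Lambda r)$, independently of the reports, and run $M_r$.
If $\pi\ne\pi'$, then $r$ lies between $\|t-x_j\|$ and $\|s-x_j\|$ for some $j\in\{0,\ldots,k\}\setminus\{i\}$.
Such values of $r$ have Lebesgue measure at most $kv$, so
\begin{align*}
 \E\bigl[r\,\mathbf 1\{\pi\ne\pi'\}\bigr]\le\frac{kv}{\Lambda}.
\end{align*}
Each of the $\binom{k+2}{2}\le3k^2$ distances prevents $r$ from being clean with probability at most $4\ln(1/\theta)/\Lambda$.
Thus $r$ is clean except with probability $\gamma/(2k)$.
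By Lemmas~\ref{lem:same} and \ref{lem:different}, the expected gain is at most
\begin{align*}
 3\gamma v+\frac{7k^3v}{\Lambda}+\gamma v+2kv\cdot\frac{\gamma}{2k}\le6\gamma v.
\end{align*}
Let $M^*$ run $\RD$ with probability $6k\gamma$ and this mechanism otherwise.
It is strategyproof by Lemma~\ref{lem:rd}.

The branches $\RD$ and $W$ have total probability at most $7k\gamma=\zeta$ and return points of $B_2$.
The remaining branch returns $\widetilde Y$, which is within $\ell\le\zeta$ of $Y$.
Property (a) holds because $r+\sigma\le\zeta$.
If $r$ is clean for the points $0,x_1,\ldots,x_k$, each agent is either sent to the origin, or has $\|x_i\|>r$ and moves by at most $\tau+\sigma\le\zeta r$.
This proves (b).
\end{proof}

\section{The Optimal Trade-off in Fixed Dimension}\label{sec:fixed}

We now show that the programs of Definition~\ref{def:lp} describe the achievable pairs to arbitrary precision.

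\begin{theorem}\label{thm:main}
Fix $1<p<\infty$, $\bar\beta\ge1$, and $\eps\in(0,1)$.
There are integers $k<k'$, depending only on $p,\bar\beta,\eps$, and for each dimension $d$ a rational $\eta>0$, such that the following hold for all $1\le\alpha\le\beta\le\bar\beta$.
\begin{enumerate}
\item[(i)] Any solutions of $\LP_k(\alpha,\beta,\eta)$ and $\LP_{k'}(\alpha,\beta,\eta)$ define an anonymous mechanism in $\ell_p(\R^d)$ that is strategyproof in expectation, $(\alpha+\eps)$-consistent, and $(\beta+\eps)$-robust for every number of agents.
It reads only $k$ randomly sampled reports.
\item[(ii)] If $(\alpha,\beta)$ is achievable in $\ell_p(\R^d)$, both programs are feasible.
\end{enumerate}
For rational $p,\bar\beta,\eps$, the parameters $k,k',\eta$ are computable.
\end{theorem}

For the upper bound (i), we first turn a solution into a strategyproof mechanism on the unit ball and extend it to all of $\R^d$.
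We then make its consistency tolerate sampling error, and finally apply it to a sample of the population.
Part (ii), which shows that this construction is tight, follows by discretization.

\subsection{Upper Bounds}

Call a $k$-agent mechanism $M$ \emph{$(\zeta,m)$-efficient} if, throughout its domain,
\begin{align*}
 \SC(\x,M)\le\beta\OPT(\x)+\zeta,\qquad\text{and}\qquad
 \SC(\x,M)\le\alpha\SC(\x,0)+\zeta\ \text{ whenever }\mar(\x)\ge m.
\end{align*}

\begin{lemma}\label{lem:ball}
Fix $k$ and $\zeta\in(0,1)$.
For all sufficiently small $\eta$, depending only on $p,d,k,\bar\beta,\zeta$, every solution of $\LP_k(\alpha,\beta,\eta)$ yields a strategyproof $(\zeta,1)$-efficient mechanism on $B_1$.
\end{lemma}

\begin{proof}
Choose $0<\zeta'\le\zeta/(9\bar\beta)$ with $k\omega(\zeta')\le1/4$.
Let $\eta\le\zeta'/(3\bar\beta)$ be small enough that Theorem~\ref{thm:exact}, with accuracy $\zeta'$, applies to $3\eta$-truthful mechanisms.

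Given a profile in $B_2^k$, send each report of norm at most $\eta$ to the origin, and round the others toward zero onto the grid.
Let $M$ draw its output from the distribution assigned to the rounded profile.
Every report moves by at most $\eta$, so \eqref{eq:lp-t} makes $M$ a $3\eta$-truthful mechanism.
A report of norm above $\eta$ moves by at most $\eta^2\le\eta\|x_i\|$, so the margin drops by at most $1/4$.
By \eqref{eq:lp-r} and \eqref{eq:lp-c}, $M$ is $((\beta+2)\eta,1/2)$-efficient, and hence $(\zeta',1/2)$-efficient.

Let $M^*$ be given by Theorem~\ref{thm:exact}.
A point of $B_2$ has social cost at most $3$, so
\begin{align*}
 \SC(\x,M^*)\le\E\,\SC(\hx,M)+5\zeta'.
\end{align*}
By (a), we always have $\SC(\hx,M)\le\beta(\OPT(\x)+\zeta')+\zeta'\le2\beta+\zeta'$.
If $\mar(\x)\ge1$, then (b) gives $\mar(\hx)\ge1/2$ with probability at least $1-\zeta'$.
In that event, $\SC(\hx,M)\le\alpha(\SC(\x,0)+\zeta')+\zeta'$.
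Both required inequalities follow with additive error at most $9\beta\zeta'\le\zeta$.
\end{proof}

To handle unbounded profiles, we run this mechanism inside a random ball whose law depends only weakly on the reports.

\begin{lemma}\label{lem:window}
Fix $k\ge2$ and $\lambda\in(0,1]$.
There is $\zeta>0$, depending only on $d,k,\bar\beta,\lambda$, such that every measurable strategyproof $(\zeta,1)$-efficient $k$-agent mechanism $A$ on $B_1$ yields $k$-agent mechanisms $F$ and $Q$ on $\R^d$ with gain rate $\lambda$ and
\begin{align*}
 \SC(\x,F)&\le(\beta+\lambda)\OPT(\x),\\
 \SC(\x,Q)&\le\beta\OPT(\x)+\lambda\SC(\x,0),\\
 \SC(\x,Q)&\le(\alpha+\lambda)\SC(\x,0)\qquad\text{whenever }\mar(\x)\ge1.
\end{align*}
\end{lemma}

\begin{proof}
Put $L=12d(\bar\beta+1)/\lambda$ and $\zeta=\lambda/(8kLe^L)$.
For a ball $U=B(z,R)$, let $A_U(\x)=z+R\,A((\x-z)/R)$, where the translation and scaling apply to each report.
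This mechanism is strategyproof on $U$ and satisfies $\SC(\x,A_U)\le\beta\OPT(\x)+\zeta R$.

For $F$, let $\Delta$ be the diameter of the reports.
For $Q$, let it be the diameter of the reports together with the origin.
If $\Delta=0$, return $x_1$.
Otherwise draw $R\in[L\Delta,Le^L\Delta]$ with $\ln R$ uniform.
For $F$, draw $z$ uniformly from $B(x_1,R/2)$, and for $Q$, take $z=0$.
Then run $A_{B(z,R)}$.

The additive error is at most $\zeta Le^L\Delta\le\lambda\Delta/k$.
We have $\Delta\le k\OPT(\x)$ for $F$ and $\Delta\le k\SC(\x,0)$ for $Q$.
Since scaling preserves the margin, the three cost bounds follow.

We bound the gain for both mechanisms at once.
Name the two profiles of a deviation $\ba$ and $\bb$ so that $\Delta_\ba\le\Delta_\bb$.
Then $\Delta_\bb-\Delta_\ba\le v$, and we may assume $\Delta_\bb>0$.
The profiles share a report, so every $a_j$ is within $2\Delta_\bb$ of $b_1$.
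For $Q$, it is also within $\Delta_\bb$ of the origin.
Thus every ball drawn for $\bb$ contains both profiles.
If both used the ball drawn for $\bb$, the gain would be at most zero.
The actual gain is therefore at most the absolute difference between the means of $u_{A_U}(\ba,t)$ under the two laws of $U$.

For every ball $U$ that can occur, \eqref{eq:triangle} gives
\begin{align*}
 \bigl|u_{A_U}(\ba,t)-\|t-a_1\|\bigr|\le\E\|A_U(\ba)-a_1\|\le(\beta+1)\Delta_\ba+\zeta Le^L\Delta_\bb.
\end{align*}
Let $V\le1$ be the total variation distance between the two laws.
If $\Delta_\ba=0$, the cost on $\ba$ is exactly $\|t-a_1\|$, and we put $V=1$.
If $\Delta_\ba>0$, couple first the radii and then the centers.
By \eqref{eq:tv},
\begin{align*}
 V\le\frac1L\ln\frac{\Delta_\bb}{\Delta_\ba}+\frac{2dv}{L\Delta_\bb}.
\end{align*}
In both cases $V\Delta_\ba\le3dv/L$, and hence $V\Delta_\bb\le V\Delta_\ba+v\le2v$.
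The gain is at most
\begin{align*}
 2V\bigl((\beta+1)\Delta_\ba+\zeta Le^L\Delta_\bb\bigr)\le\Bigl(\frac{6d(\beta+1)}{L}+4\zeta Le^L\Bigr)v\le\lambda v,
\end{align*}
as required.
\end{proof}

A prediction that is optimal for the population is usually not optimal for a sample.
We therefore need consistency even when the margin is slightly negative.
Call a $k$-agent mechanism $G$ on $\R^d$ \emph{$(\alpha',\beta',c)$-good} if it is strategyproof and
\begin{align*}
 \SC(\x,G)\le\beta'\OPT(\x)\ \text{ always},\qquad
 \SC(\x,G)\le\alpha'\SC(\x,0)\ \text{ whenever }\mar(\x)\ge1-ck.
\end{align*}
As in CMP, we add $ck$ virtual agents at the prediction.
This spoils the robustness bound when the prediction is very poor, so on those profiles we switch gradually to $F$.

\begin{lemma}\label{lem:switch}
For $\delta\in(0,1)$ there is $c\in(0,1/4]$, depending only on $\bar\beta$ and $\delta$, such that $1/c$ is an integer and the following holds for every positive multiple $k$ of $1/c$.
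Let $F$ and $Q$ be as in Lemma~\ref{lem:window} with $\lambda=c/k$, for $k$ and $(1+c)k$ agents, respectively.
Then they yield an $(\alpha+2\delta,\beta+2\delta,c)$-good $k$-agent mechanism.
\end{lemma}

\begin{proof}
Put $K=(4\bar\beta+5)/\delta$ and $\nu_0=e^{-K}/2$, and choose $c\le\delta\nu_0/(4\bar\beta)$ with $1/c$ an integer.
Then $\lambda\le1/(Kk)$ and $2\beta c+\lambda\le\delta\nu_0$.

For a $k$-agent profile $\x$, write $O=\OPT(\x)$ and $T=\SC(\x,0)$, and let $f$ be an optimal location.
By \eqref{eq:triangle}, $\|f\|\le2T$.
Let $\x^+$ be $\x$ with $ck$ agents added at the origin, and let $Q^+(\x)=Q(\x^+)$.
The total distance from $\x^+$ to $f$ is at most $kO+2ckT$, and its total distance to the origin is $kT$.
Also $\mar(\x^+)=\mar(\x)+ck$.
Dropping the costs of the virtual agents from the bounds for $Q$ gives
\begin{align}
 \SC(\x,Q^+)\le\beta O+\delta\nu_0T,\qquad
 \SC(\x,Q^+)\le(\alpha+\delta)T\ \text{ whenever }\mar(\x)\ge1-ck.\label{eq:virtual}
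\end{align}

Let $\nu$ be the point of $[\nu_0,1/2]$ nearest to $O/T$, with $\nu=\nu_0$ if $T=0$.
Let $G_0$ run $Q^+$ with probability $\xi=K^{-1}\ln(\nu/\nu_0)\in[0,1]$ and $F$ otherwise.
If $\xi>0$, then $\nu_0T\le O$.
Hence $\SC(\x,G_0)\le(\beta+\delta)O$ on every profile.
If $\mar(\x)\ge1-ck$, then $O\ge T-c\|f\|\ge T/2$.
In this case either $\xi=1$ or all costs vanish, so $\SC(\x,G_0)\le(\alpha+\delta)T$.

Now name the two profiles of a deviation $\ba$ and $\bb$ so that $\nu_\ba\le\nu_\bb$.
If both used the probability $\xi_\bb$, the gain would be at most $\lambda v$.
The actual gain is therefore at most
\begin{align*}
 \lambda v+(\xi_\bb-\xi_\ba)\,\bigl|u_{Q^+}(\ba,t)-u_F(\ba,t)\bigr|.
\end{align*}
We may assume $\nu_\ba<\nu_\bb$, which implies $O_\ba\le\nu_\ba T_\ba$ and $\nu_\bb T_\bb\le O_\bb$.
By \eqref{eq:triangle} and \eqref{eq:virtual},
\begin{align*}
 \bigl|u_{Q^+}(\ba,t)-u_F(\ba,t)\bigr|\le\SC(\ba,Q^+)+\SC(\ba,F)\le(2\beta+2)\nu_\ba T_\ba.
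\end{align*}
The deviation changes each of $O$ and $T$ by at most $v/k$.
Using $\ln z\le z-1$, we obtain
\begin{align*}
 K(\xi_\bb-\xi_\ba)\nu_\ba T_\ba\le(\nu_\bb-\nu_\ba)T_\ba\le O_\bb-O_\ba+\nu_\bb(T_\ba-T_\bb)\le\frac{2v}{k}.
\end{align*}
Thus $G_0$ has gain rate $(4\beta+5)/(Kk)\le\delta/k$.
Mixing in $\RD$ with probability $\delta$ makes it strategyproof by Lemma~\ref{lem:rd}.
Since $\RD$ has ratio at most $2$, both cost factors grow by at most $\delta$.
\end{proof}

The next lemma is the reason that the sample size does not depend on the dimension.

\begin{lemma}\label{lem:kernel}
For all $R,\epsilon>0$ there is $C=C(p,R,\epsilon)$ with the following property.
In every dimension, there are maps $\Phi,\Psi$ from $B_R$ to the ball of radius $C$ in a Hilbert space such that
\begin{align*}
 \bigl|\,\|x-y\|-\|x\|-\langle\Phi(x),\Psi(y)\rangle\bigr|\le\epsilon\qquad(x,y\in B_R).
\end{align*}
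\end{lemma}

\begin{proof}
Call a function on $B_R\times B_R$ \emph{representable} if it has the form $\langle\Phi(x),\Psi(y)\rangle$, where $\Phi$ and $\Psi$ are bounded independently of $d$.
Constants and positive powers of $\|x\|$ or $\|y\|$ are representable.
Direct sums and tensor products show that sums and products of representable functions are representable.

For real $a,b$, let $g(a,b)=|a-b|^p-|a|^p-|b|^p$.
This function is continuous, is homogeneous of degree $p$, and vanishes on both axes.
For every $\kappa>0$ there is consequently an $N\ge1$ such that
\begin{align*}
 |g(a,b)|&\le\kappa(|a|^p+|b|^p)&&\text{unless }|b|/N\le|a|\le N|b|,\\
 |g(a,b)-g(a',b)|&\le\kappa(|a|^p+|b|^p)&&\text{whenever }|a'-a|\le|a|/N.
\end{align*}
Let $\Gamma=\{\pm(1+1/N)^l:l\in\mathbb Z\}$, and let $(\mathbf e_z)_{z\in\Gamma}$ be an orthonormal family.
For $a\ne0$, let $\bar a$ be $a$ rounded toward zero onto $\Gamma$.
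Define $\Phi_1(0)=0$ and
\begin{align*}
 \Phi_1(a)=|\bar a|^{p/2}\mathbf e_{\bar a},\qquad
 \Psi_1(b)=\sum_{z\in\Gamma:\ |b|/N\le|z|\le N|b|}g(z,b)\,|z|^{-p/2}\,\mathbf e_z.
\end{align*}
The two inequalities show that $\langle\Phi_1(a),\Psi_1(b)\rangle$ is within $2\kappa(|a|^p+|b|^p)$ of $g(a,b)$.
The squared length of $\Phi_1(a)$ is at most $|a|^p$.
The number of terms in $\Psi_1(b)$ is bounded in terms of $N$, so by homogeneity its squared length is at most $C'(p,N)|b|^p$.

Take direct sums over the $d$ coordinates.
The squared lengths add up to at most $R^p$ and $C'R^p$.
Hence $\|x-y\|^p=\|x\|^p+\|y\|^p+\sum_jg(x_j,y_j)$ is within $4\kappa R^p$ of a representable function.
Choose a polynomial within $\epsilon/2$ of $z\mapsto z^{1/p}$ on $[0,(2R)^p]$.
Then choose $\kappa$ so that changing its argument by $4\kappa R^p$ from a point of this interval changes its value by at most $\epsilon/2$.
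Applying the polynomial to the representable function and subtracting $\|x\|$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:sample}
For $c,\delta\in(0,1)$ there is $k_0=k_0(p,\bar\beta,c,\delta)$ with the following property in every dimension.
Let $k\ge k_0$, and let $G$ be an $(\alpha',\beta',c)$-good $k$-agent mechanism with $1\le\alpha'\le\beta'\le\bar\beta+1$.
Running $G$ on $k$ reports sampled uniformly with replacement is anonymous, strategyproof, $(\alpha'+\delta)$-consistent, and $(\beta'+\delta)$-robust.
\end{lemma}

\begin{proof}
Anonymity is immediate.
For fixed sampled indices, all copies of an agent have the same true location, so Lemma~\ref{lem:hybrid} with $\eta=0$ gives strategyproofness.

Let $\x$ be the population, $f$ an optimal location, and $\X=(X_1,\ldots,X_k)$ the sample.
Write $O=\OPT(\x)$.
If $O=0$, then $G$ returns the common location, so assume $O>0$.
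Put $\epsilon=\delta/(3\bar\beta+6)$ and
\begin{align*}
 \Xi=\sup_{y\in\R^d}\frac{\bigl(\SC(\x,y)-\SC(\x,f)\bigr)-\bigl(\SC(\X,y)-\SC(\X,f)\bigr)}{\|y-f\|+O}\ge0.
\end{align*}

We first show that $\E\,\Xi\le\epsilon$ for large $k$.
For this step, translate and scale so that $f=0$ and $O=1$, and let $R=12/\epsilon$.
Since $-2\|x\|\le\|x-y\|-\|x\|-\|y\|\le0$, the numerator is at most $2\SC(\X,0)$.
The points $y\notin B_R$ therefore contribute at most $2/R$ to $\E\,\Xi$.
For $y\in B_R$, the terms $\|x-y\|-\|x\|$ have absolute value at most $R$.
Reports outside $B_{R^2}$ form at most an $R^{-2}$ fraction of the population, so they contribute at most $2/R$.

For the remaining reports, apply Lemma~\ref{lem:kernel} with radius $R^2$ and error $1/R$, and put $\Phi=0$ outside $B_{R^2}$.
The expected squared distance between the sample mean and the population mean of $\Phi$ is at most $C^2/k$.
By the Cauchy--Schwarz inequality, these reports contribute at most $2/R+C^2/\sqrt k$.
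In total, $\E\,\Xi\le6/R+C^2/\sqrt k\le\epsilon$ for large $k$.

Return to the original coordinates, and let $Y=G(\X)$.
By the definition of $\Xi$,
\begin{align*}
 \SC(\x,Y)\le\SC(\X,Y)+O-\SC(\X,f)+\Xi\,(\|Y-f\|+O).
\end{align*}
Given $\X$, the mean of $\|Y-f\|$ is at most $(\beta'+1)\SC(\X,f)$ by \eqref{eq:triangle}.
Replacing $X_1$ by an independent copy changes $\Xi$ by at most $2/k$.
By symmetry, for $k\ge2/\epsilon$,
\begin{align*}
 \E[\Xi\,\SC(\X,f)]=\E[\Xi\,\|X_1-f\|]\le(\E\,\Xi+2/k)\,O\le2\epsilon O.
\end{align*}
Since $\E\,\SC(\X,f)=O$, we conclude that
\begin{align}
 \E\,\SC(\x,Y)\le\E\,\SC(\X,G)+(2\beta'+3)\epsilon O.\label{eq:generalize}
\end{align}
Robustness follows from $\SC(\X,G)\le\beta'\SC(\X,f)$.

For consistency, take $f=0$.
Optimality provides subgradients $g_i$ of the norm at $x_i$ with $\|g_i\|_q\le1$ and $\sum_ig_i=0$.
Let $g^{(1)},\ldots,g^{(k)}$ be those of the sampled agents.
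Since $D_{x_i}(w)\ge\langle g_i,w\rangle$, we have $\mar(\X)\ge-\|\sum_lg^{(l)}\|_q$.

The Marcinkiewicz--Zygmund inequality \cite{MZ37} states that independent centered real variables $\xi_l$ satisfy $\E|\sum_l\xi_l|^q\le C_q^q\,\E(\sum_l\xi_l^2)^{q/2}$.
Symmetrization and Khintchine's inequality allow $C_q=2\sqrt q$.
Also $(\sum_l\xi_l^2)^{q/2}\le k^{\max\{q/2-1,0\}}\sum_l|\xi_l|^q$.
Applying these bounds in each coordinate and summing gives
\begin{align*}
 \E\Bigl\|\sum_{l\ge2}g^{(l)}\Bigr\|_q\le C_q\,k^{\max\{1/2,1/q\}}=o(k).
\end{align*}
The event $\mathcal B=\{\mar(\X)<1-ck\}$ implies $\|\sum_{l\ge2}g^{(l)}\|_q>ck-2$.
The latter event is independent of $X_1$, and by Markov's inequality it has probability at most $\epsilon$ for large $k$.
By symmetry, $\E[\mathbf 1_{\mathcal B}\SC(\X,0)]=\E[\mathbf 1_{\mathcal B}\|X_1\|]\le\epsilon O$.
Hence $\E\,\SC(\X,G)\le(\alpha'+\beta'\epsilon)O$.
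Now \eqref{eq:generalize} and $(3\beta'+3)\epsilon\le\delta$ prove consistency.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Put $\delta=\eps/4$ and take $c$ from Lemma~\ref{lem:switch}.
Let $k\ge k_0(p,\bar\beta,c,\delta)$ be a multiple of $1/c$, and set $k'=(1+c)k$ and $\lambda=c/k$.
None of these choices depends on $d$.
Choose $\zeta$ as in Lemma~\ref{lem:window} and then a rational $\eta$ as in Lemma~\ref{lem:ball}, each small enough for both $k$ and $k'$.

These two lemmas turn a solution of $\LP_k$ into $F$ and a solution of $\LP_{k'}$ into $Q$.
Lemma~\ref{lem:switch} combines them into an $(\alpha+2\delta,\beta+2\delta,c)$-good mechanism $G$.
Lemma~\ref{lem:sample} then gives consistency $\alpha+3\delta$ and robustness $\beta+3\delta$.

Outside Lemma~\ref{lem:kernel}, all parameters are specified by explicit inequalities.
Within it, $N$ comes from a Lipschitz bound for $g$ on a compact set, and the polynomial may be a Bernstein polynomial.
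Thus $k,k',\eta$ are computable from rational data.
These bounds also allow the same parameters for all $p$ in a compact subinterval of $(1,\infty)$.
\end{proof}

\subsection{Tightness}

An arbitrary mechanism may return very distant points with small probability.
These outcomes affect incentives, so we must preserve their contribution to the cost when we discretize.

\begin{lemma}\label{lem:restrict}
If $(\alpha,\beta)$ is achievable, then for every $k$ and $\eta\in(0,1/8]$, the program $\LP_k(\alpha,\beta,\eta)$ has a solution with slack $\eta/2$.
This solution satisfies \eqref{eq:lp-c}, with the same slack, on all grid profiles of nonnegative margin.
\end{lemma}

\begin{proof}
Let $M$ achieve $(\alpha,\beta)$, fix $\x\in\mathcal X^k$, and write $Y=M(\x)$ and $R=R_\eta$.
Every report has norm at most $2d$, so \eqref{eq:triangle} gives $\E\|Y\|\le H$.
Put
\begin{align*}
 Y_0=Y\,\mathbf 1\{\|Y\|\le R\},\qquad b=\E\bigl[\|Y\|\,\mathbf 1\{\|Y\|>R\}\bigr]\le H.
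\end{align*}
Let $Y'$ equal $Re_1$ with probability $b/R$, and otherwise have the law of $Y_0$.
For $z\in\mathcal X$ we have $\|z\|\le H$, and therefore
\begin{align*}
 \bigl|\E\|z-Y\|-\E\|z-Y_0\|-b\bigr|&\le2\|z\|\Pr[\|Y\|>R]\le\frac{2H^2}{R},\\
 \bigl|\E\|z-Y'\|-\E\|z-Y_0\|-b\bigr|&=\frac bR\,\bigl|\|z-Re_1\|-R-\E\|z-Y_0\|\bigr|\le\frac{3H^2}{R}.
\end{align*}
Let $\mu_\x$ be the law of $Y'$ rounded toward zero onto $\mathcal Y$.
The expected distance from any $z\in\mathcal X$ differs from $u_M(\x,z)$ by at most $5H^2/R+\eta^2\le\eta/4$.
The constraints now follow from the strategyproofness, robustness, and consistency of $M$.
\end{proof}

\begin{proof}[Proof of tightness in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:restrict} to $k$ and to $k'$.
\end{proof}

The unused slack in Lemma~\ref{lem:restrict} absorbs both numerical errors and small changes in $p$.

\begin{corollary}[Computability]\label{cor:compute}
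There is an algorithm that takes $d$ and rational numbers $p>1$, $1\le\alpha\le\beta$, and $\eps\in(0,1)$, and does one of the following.
It either correctly reports that $(\alpha,\beta)$ is not achievable, or returns solutions of the two programs, which define a mechanism achieving $(\alpha+\eps,\beta+\eps)$.
Consequently, for rational $p>1$, one can compute $\rho_{p,d}$ to any precision, and likewise $\alpha^*_{p,d}(\beta)$ for every rational $\beta>\rho_{p,d}$.
\end{corollary}

\begin{proof}
In both programs, replace the distances, the social costs, and the quantities $\beta\OPT(\x)$ and $\alpha\SC(\x,0)$ by rationals within $\eta/16$.
The optimum can be approximated by a grid search in $[-2,2]^d$.
Estimate each margin within $1/8$ using \eqref{eq:margin}, and impose \eqref{eq:lp-c} when the estimate is at least $1/8$.
This includes all profiles of margin at least $1/4$, and only profiles of nonnegative margin.
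Solve the resulting rational programs with slack $3\eta/4$, and accept if both are feasible.
By Lemma~\ref{lem:restrict}, every achievable pair is accepted.
Upon acceptance, the solutions satisfy the original programs, and Theorem~\ref{thm:main} applies.

To compute $\rho_{p,d}$, take $1/\eps$ integral and test $(\beta,\beta)$ for $\beta=1,1+\eps,\ldots,2$.
The last pair is achieved by $\RD$.
The first accepted value is within $\eps$ of $\rho_{p,d}$.

Mixing mechanisms shows that the achievable region is convex.
Hence $\alpha^*_{p,d}$ is convex, and therefore continuous, on $(\rho_{p,d},\infty)$.
For all admissible rational $\alpha$ and $\eps$ in turn, test $(\alpha,\beta-\eps)$ and $(\alpha,\beta)$ with accuracy $\eps$.
Acceptance of the first pair proves $\alpha^*_{p,d}(\beta)\le\alpha+\eps$, and rejection of the second proves $\alpha^*_{p,d}(\beta)\ge\alpha$.
Starting from the interval $[1,\beta]$, these bounds converge to $\alpha^*_{p,d}(\beta)$ by continuity.
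\end{proof}

\begin{corollary}[Continuity]\label{cor:continuous}
For every $d$, the function $p\mapsto\rho_{p,d}$ is continuous on $(1,\infty)$.
\end{corollary}

\begin{proof}
Take $\bar\beta=2$, and choose parameters in Theorem~\ref{thm:main} that work throughout a compact interval of exponents.
The grids are then fixed, and the finitely many coefficients and margins are uniformly continuous in $p$.
So if $|p-p'|$ is small enough, every solution supplied by Lemma~\ref{lem:restrict} for $p$ solves the corresponding program for $p'$.
Thus $\rho_{p',d}\le\rho_{p,d}+\eps$, and the same holds with $p$ and $p'$ exchanged.
\end{proof}

\section{The Optimal Trade-off in High Euclidean Dimensions}\label{sec:euclid}

The sample size in Theorem~\ref{thm:main} is independent of $d$, but the programs are not.
For Euclidean distance, this remaining dependence can be removed.

\begin{theorem}\label{thm:euclid}
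Let $p=2$, fix $\bar\beta$ and $\eps$, and let $k$ be as in the proof of Theorem~\ref{thm:main}.
Put $d_0=k+\lceil64k^2/\eps^2\rceil$.
Solutions of the two programs in any one dimension $d\ge d_0$ define a mechanism achieving $(\alpha+\eps,\beta+\eps)$ in every dimension $d'\ge d_0$.
In particular, $\lim_{d\to\infty}\rho_{2,d}$ exists and is computable.
\end{theorem}

A sample spans at most $k$ dimensions, so it can be embedded isometrically in the space where the programs were solved.
The next lemma shows that doing this at random nearly preserves incentives.

\begin{lemma}\label{lem:transfer}
Let $p=2$, $\delta\in(0,1)$, $d>k$, and $d'\ge k+4k^2/\delta^2$.
Every measurable $(\alpha',\beta',c)$-good $k$-agent mechanism $G$ on $\R^d$, with $1\le\alpha'\le\beta'$, yields an $(\alpha'+\delta,\beta'+\delta,c)$-good $k$-agent mechanism on $\R^{d'}$.
\end{lemma}

\begin{proof}
Given a profile in $\R^{d'}$, let $V$ be its linear span, and choose a uniformly random linear isometry $\iota:V\to\R^d$.
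Run $G$ on the image of the profile.
Write its output as $Y=\iota y+Y^\perp$, where $y\in V$ and $Y^\perp$ is orthogonal to $\iota V$.
Let $G'$ return $y+\|Y^\perp\|U$, where $U$ is an independent uniform unit vector in $V^\perp\subseteq\R^{d'}$.
Every report has the same distance to this point as its image has to $Y$.
The embedding also preserves $\OPT$, the cost at the origin, and, by \eqref{eq:margin}, the margin.
Thus $G'$ inherits both cost bounds.

Consider a deviation, and let $V$ be the span of $\x'$.
Decompose $t=t_V+t^\perp$ with $t_V\in V$ and $t^\perp\in V^\perp$.
Since $s\in V$, we have $\|t^\perp\|\le v$.
The space $V+\R t$ contains both profiles and has dimension at most $k+1\le d$.
We may therefore obtain both embeddings by restricting one uniformly random isometry $\iota$ of this space.
Strategyproofness of $G$ gives
\begin{align*}
 u_{G'}(\x,t)=\E\,u_G(\iota\x,\iota t)\le\E\|\iota t-Y\|,\qquad\text{where }Y=G(\iota\x').
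\end{align*}
Condition on $Y$ and on the restriction of $\iota$ to $V$, and put
\begin{align*}
 A=\|t_V-y\|^2+\|t^\perp\|^2+\|Y^\perp\|^2.
\end{align*}
The vector $\iota t^\perp$ is orthogonal to $\iota V$ and has conditional mean zero.
Hence the conditional mean of $\|\iota t-Y\|^2$ is $A$, and that of $\|\iota t-Y\|$ is at most $\sqrt A$.

The squared distance from $t$ to the output of $G'$ on $\x'$ is $A-2\|Y^\perp\|\langle t^\perp,U\rangle$.
Since $\|Y^\perp\|\le\sqrt A$, this distance is at least $\sqrt A-2|\langle t^\perp,U\rangle|$.
Moreover, $\E\langle t^\perp,U\rangle^2\le v^2/(d'-k)$.
The gain is therefore at most $2v/\sqrt{d'-k}\le\delta v/k$.
Mixing in $\RD$ with probability $\delta$ completes the proof by Lemma~\ref{lem:rd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
With $\delta=\eps/4$, the proof of Theorem~\ref{thm:main} gives an $(\alpha+2\delta,\beta+2\delta,c)$-good mechanism in dimension $d$.
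Lemma~\ref{lem:transfer} moves it to dimension $d'$ at a further loss of $\delta$.
Lemma~\ref{lem:sample}, whose threshold does not depend on the dimension, then achieves $(\alpha+4\delta,\beta+4\delta)$.

Taking $\bar\beta=2$ and using Theorem~\ref{thm:main}(ii), we obtain $|\rho_{2,d}-\rho_{2,d'}|\le\eps$ for all $d,d'\ge d_0$.
The sequence therefore converges, and its limit is within $\eps$ of $\rho_{2,d_0}$.
The latter is computable by Corollary~\ref{cor:compute}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $1<p<\infty$ and every dimension, finite linear programs describe to arbitrary precision the consistency and robustness of mechanisms that are strategyproof in expectation.
Their solutions give exactly strategyproof mechanisms for all population sizes, using a sample whose size is independent of the dimension.
For Euclidean distance, one sufficiently large dimension determines the answer in all higher dimensions, up to the prescribed error.

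Several questions remain.
We have not evaluated the optimal ratios, and doing so will require much smaller programs.
The transfer between dimensions uses rotations, and we do not know whether $\rho_{p,d}$ converges as $d\to\infty$ when $p\ne2$.
Finally, our simulated payments rely on agents minimizing expected distance.
The method therefore does not determine the best guarantees of mechanisms that must be strategyproof for every outcome of their random choices.

\paragraph{AI Use Statement.}
The results, proofs, and text of this paper were produced by an AI system.

\end{document}
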